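# The Least Leakage of Dining Cryptographers with Biased Coins

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how well $n$ Dining Cryptographers can hide the payer from a passive outside observer when their pairwise shared coins are biased. The coins are independent and show heads with probability $p<1/2$, and each cryptographer holds at most $d\ge3$ of them. The group may choose the key graph and any always-correct interactive protocol, with private randomness but only public communication. We prove that, for all $n$ and $p$, the least possible capacity is $\Lambda\pm O_d(\log(2+\Lambda))$ nats, where

$$\Lambda=\min\{\log n,\,L\},\qquad L=\frac{\pi\log\frac{1-p}{p}}{2\arccos\frac{1}{2(d-1)\sqrt{p(1-p)}}},$$

and $L=\infty$ if $2(d-1)\sqrt{p(1-p)}\le1$. Chaum's one-round protocol attains this on a graph that we construct probabilistically. When $L=\infty$, including at the threshold itself, every correct protocol leaves less than 6 nats of uncertainty about the payer, however large the group.

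## 1. Introduction

The Dining Cryptographers protocol [12] lets a group learn whether one of its members has paid for dinner without revealing who. Its guarantee depends on the shared coins being fair, and the biased version has become a standard test case for quantitative measures of anonymity [7], [11]. For instance, Chatzikokolakis, Chothia and Guha [10] compute the capacity for four cryptographers whose coins land one way three times in four. They compare two ways of placing the bias, and show that such values can be recovered from trial runs.

These analyses take the system as given. They are also confined to small groups, since $n$ cryptographers produce $2^{n-1}$ observations. We ask the designer's question instead. *If only biased coins are available, and each member can hold only a few, what is the least that a large group must leak?*

The designer has many options. Coins can be spread over many neighbours, or several can be given to one pair and combined into a fairer one. The group can discard Chaum's protocol and use many rounds of discussion. We answer the question over all of these options at once, up to an additive error that is logarithmic in the answer.

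Suppose that each member holds at most $d\ge3$ independent coins of the same bias, that all communication is public, and that the attacker is a passive outsider. In this setting the contributions of this paper are:

- Determining the least capacity of a correct protocol as $\Lambda\pm O_d(\log(2+\Lambda))$, for every group size and every bias.
- Showing that interaction and private randomness gain no more than this error term over Chaum's protocol on a suitable graph.
- Showing that the least leakage stays bounded as $n$ grows exactly when $p$ exceeds a threshold $p_d$. It diverges as $c_d/\sqrt{p-p_d}$, with an explicit $c_d$, and covers every fraction of $\log n$ within a window of width of order $1/\log^2n$.
- Showing that for $p\le p_d$ every correct protocol leaks all but 6 nats of a uniformly chosen payer's identity.

Section 2 gives background and related work, and Section 3 fixes the model. We state the main result in Section 4, bound every protocol from below in Section 5, and construct the matching graph in Section 6. Section 7 concludes. The longer proofs are in the appendix.

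## 2. Measuring anonymity with imperfect coins

All logarithms are natural. We view a protocol as a channel $W$ from the payer $X$ to the observation $Y$, and write $W_u$ for the distribution of $Y$ when $u$ pays. As in [11], [10], the leakage is the capacity $C(W)$, the maximum of $I(X;Y)$ over distributions of $X$. For every distribution of $X$ and every distribution $q$ on observations,

$$I(X;Y)\le C(W)\le\max_u D(W_u\,\|\,q),\tag{1}$$

where $D$ is relative entropy. With $n$ possible payers, $C(W)\le\log n$.

**Chaum's protocol.** The cryptographers are the vertices of a multigraph $G$, and each edge $e$ carries a coin $\eta_e\in\{0,1\}$ seen only by its endpoints. Everyone announces the sum of their coins modulo 2, and the payer adds 1. Writing $\partial\eta$ for the vector of sums, and identifying a vertex with its indicator vector, the observation is $Y=\partial\eta+X$. The announcements have odd parity exactly when somebody has paid.

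If $\gamma$ is a path from $u$ to $v$, and $\eta+\gamma$ denotes $\eta$ with the coins on $\gamma$ flipped, then

$$\partial\eta+u=\partial(\eta+\gamma)+v.\tag{2}$$

With fair coins these two explanations are equally likely, so any connected graph gives perfect anonymity [12].

**Related work.** Braun, Chatzikokolakis and Palamidessi [8] show that adding a coin never harms anonymity, and that a spanning tree of fair coins suffices for perfect anonymity. Capacities for small biased rings are computed in [11], [10]. We know of no earlier determination of the best achievable leakage for large groups.

Networks of biased secret bits were studied by Leverrier and García-Patrón [17], for key agreement between two nodes, as a classical analogue of entanglement percolation [2]. The basic strategy there turns each coin into a fair one with probability $2p$. This needs $2p(d-1)>1$ to form large components, which means $p>1/4$ when $d=3$. Our threshold is $p_3\approx0.067$.

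The number $p_d$ itself is not new. Decreusefond and Zémor [14] showed that it bounds the decoding threshold of cycle codes of $d$-regular graphs, and Tillich and Zémor [18] attained it using Ramanujan graphs; see [3] for recent work on these codes. Those results concern recovering all of $\eta$ from $\partial\eta$. They do not measure what is learnt about one extra vertex, and they do not apply to other protocols.

The closest quantitative result is that of Ding, Wu, Xu and Yang [15] on planted matchings. They find a Bhattacharyya threshold and, for exponential weights, an error of $\exp(-\Theta(1/\sqrt\epsilon))$ at distance $\epsilon$ from it, without matching constants in the exponent. Such laws come from walks confined to a strip, as in branching random walk [9], [16]. We use the same mechanism, and in our problem obtain matching constants and the finite-size window.

We also borrow the rectangle property of communication protocols [5], the swapping argument of disagreement percolation [6], and second moments over random paths [4], [1].

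## 3. System model and assumptions

A *key graph* is a multigraph on $n\ge2$ cryptographers with maximum degree at most $d$. Unless stated otherwise, $d\ge3$. The coins are independent and equal 1 with probability $p\in(0,1/2)$. We write $\nu$ for their joint distribution. Some limit on the degree is needed to make the question interesting: by Lemma 6.1 below, a star has bounded leakage for every $p$.

A *protocol* is a finite tree of public broadcasts. The transcript so far determines who speaks next. A message may depend on that transcript, on the speaker's coins, on whether the speaker pays, and on unlimited independent private randomness. There are no private channels. The attacker sees the whole transcript $Y$ of one run and nothing else.

If the members of a set $A$ act as payers, the probability of a transcript factorises as

$$P(y\mid A,\eta)=\prod_v\varphi_v\big(y,\ \mathbf 1\{v\in A\},\ (\eta_e)_{e\ni v}\big).\tag{3}$$

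Here $\varphi_v$ is the probability that the private randomness of $v$ produces $v$'s messages in $y$.

The transcript determines a verdict, "paid" or "not paid". A protocol has *error* $\varepsilon$ if the verdict is wrong with probability at most $\varepsilon$ whenever $|A|\le1$, and it is *correct* if $\varepsilon=0$. A public verdict is no restriction for correct protocols, since a member who knows the verdict can announce it without changing the leakage.

We write $C^*(n,d,p)$ for the infimum of the capacity over all key graphs and all correct protocols. Figure 1 collects our notation. The letter $K$ denotes a constant that depends only on $d$ and may change from line to line.

| Symbol | Meaning |
|---|---|
| $b=d-1$ | the number of ways to continue a path |
| $\ell=\log\frac{1-p}{p}$ | the log-odds of a coin |
| $B=2\sqrt{p(1-p)}=1/\cosh(\ell/2)$ | its Bhattacharyya coefficient |
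| $p_d=\frac12\big(1-\sqrt{1-b^{-2}}\big)$ | the value of $p$ at which $bB=1$ |
| $\alpha=\arccos\frac1{bB}$ | defined for $p\ge p_d$ |
| $L=\pi\ell/(2\alpha)$ | taken to be $\infty$ for $p\le p_d$ |
| $\Lambda=\min\{\log n,L\}$ | the leading term of the least leakage |

*Figure 1. Key values*

**Lemma 3.1:** (a) In Chaum's protocol, moving the probability of any coin towards $1/2$ does not increase the capacity. (b) A protocol for coins with probabilities $p_e\le p$ can be simulated with coins of probability $p$, on the same graph, with the same error and leakage.

*Proof:* If $p'\le p\le1/2$, a $p$-coin is distributed as $c'+z$ modulo 2, where $c'$ is a $p'$-coin and $z$ is an independent bit. For (a), adding the bits $z$ adds independent noise $\partial z$ to the observation. For (b), as in [13], one holder of each coin samples $z$ given the coin and announces it. Both holders then know $c'$, which is independent of the announcement. □

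So our lower bounds also hold for unequal coins with all $p_e\le p$, and our upper bound holds when all $p_e\in[p,1/2]$.

## 4. The least possible leakage

**Theorem 4.1:** For each $d\ge3$ there is a constant $K$ such that, for all $n\ge2$ and $0<p<1/2$,

$$|C^*(n,d,p)-\Lambda|\le K\log(2+\Lambda).$$

The upper bound is attained by Chaum's protocol. If $p\le p_d$, then moreover $C^*(n,d,p)>\log n-6$.

This follows from Theorems 5.1, 5.2 and 6.1. As $p\downarrow p_d$ we have $\alpha^2\sim2(bB-1)\sim4b\sqrt{b^2-1}\,(p-p_d)$ and $\ell\to2\operatorname{arcosh}b$, which gives the following.

**Corollary 4.1:** Fix $d\ge3$ and let
$$c_d=\frac{\pi\operatorname{arcosh}b}{2\,b^{1/2}(b^2-1)^{1/4}}.$$

1) For fixed $p$, $C^*(n,d,p)$ is bounded in $n$ if and only if $p>p_d$.
2) As $p\downarrow p_d$, both $\liminf_nC^*$ and $\limsup_nC^*$ are asymptotic to $c_d/\sqrt{p-p_d}$.
3) If $p=p_d+\big(c_d/(\beta\log n)\big)^2$ for a fixed $\beta>0$, then $C^*/\log n\to\min\{\beta,1\}$.

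For example, take the coins of [10], with $p=1/4$. On a ring they reveal all but a constant number of nats of the payer's identity, whatever correct protocol is used (Theorem 5.1). With three coins each, a group of any size can keep its leakage below a constant.

For large $d$ we have $p_d\sim1/(4d^2)$. Bounded leakage is therefore possible even when most members hold only coins that came up 0.

## 5. Bounds for every protocol

Run a protocol with a uniformly chosen payer $X$ and coins $\eta$, producing $Y$. Then draw a second explanation $(X',\eta')$ independently from the conditional distribution of $(X,\eta)$ given $Y$. The two explanations are exchangeable.

A *link* is a path from $X$ to $X'$ on every edge of which $\eta$ and $\eta'$ differ. Paths are self-avoiding, and the empty path is allowed. Chaum's protocol always has a link, and the next lemma shows that correctness alone forces one.

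**Lemma 5.1:** For a protocol with error $\varepsilon$, a link exists with probability at least $1-2\sqrt\varepsilon$.

Give each edge the sign $2\eta_e-1$, and let $S_\eta(\gamma)$ be the sum of the signs on $\gamma$. Along a link, the walk of partial sums in $\eta'$ is the mirror image of the walk in $\eta$. Both must nevertheless occur in typical sets of coins. Our two lower bounds exploit this.

**Theorem 5.1:** Let $d\ge2$, $bB\le1$ and $\theta=e^{-\ell/2}$. For every correct protocol and a uniform payer,

$$H(X\mid Y)\le2+2\log\Big(\frac db\Big(1+\frac{2}{(1-\theta)^2}\Big)\Big).$$

For $d\ge3$ the right-hand side is less than 6. For $d=2$ the hypothesis holds for every $p$.

**Theorem 5.2:** Let $d\ge3$. For every $n$ and $p$, every protocol with error $\varepsilon$, and a uniform payer,

$$I(X;Y)\ge(1-2\sqrt\varepsilon)\Lambda-K\log(2+\Lambda).$$

*Proof Sketch:* The expected number of paths of length $k$ whose walk stays in a strip of width $w$ behaves like $(bB\cos(\pi/w))^k$. This decays when $w<\pi/\alpha=2L/\ell$, so a long link must leave such a strip. In $\eta$ it leaves by falling, because rises are rare. In $\eta'$ it therefore rises by about $w$, and only about a fraction $e^{-\ell w/2}\approx e^{-L}$ of the vertices start such a path. This singles out the payer. The appendix gives the full proof.

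## 6. Attaining the bound with Chaum's protocol

**Theorem 6.1:** For $d\ge3$ and all $n$ and $p$, there is a key graph on which Chaum's protocol has capacity at most $\Lambda+K\log(2+\Lambda)$.

Capacity is governed by the worst-placed member, whereas a random graph is most easily analysed at a typical one. We bridge this gap by leaving a few members with room for one more coin, and using the following lemma.

**Lemma 6.1:** In Chaum's protocol, if $q$ is a mixture of rows of $W$ and $u,v$ are at distance $k$, then $D(W_v\|q)\le D(W_u\|q)+\ell k$.

*Proof:* Flipping the coins on a path of length $k$ changes $\nu$ by a factor of at most $e^{\ell k}$. By (2), $W_v(y+u+v)=W_u(y)$ and $q(y+u+v)\ge e^{-\ell k}q(y)$. Substitute these into the definition of $D$. □

**A construction of the key graph** (for large finite $L$ and large $n$).

1) Put $w=\lceil\pi/\alpha\rceil+1$. Take the least $r\ge1$ with $R:=b^{r+1}\ge2w^3$.
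2) A *table* is a complete $b$-ary tree of depth $r$, with $m\le R$ vertices. Give each leaf $b$ *ports*, so that a table has $R$ ports. Mark one port and its leaf. The root has room for one more coin.
3) Take $M$ tables, where $M$ is the largest even number with $Mm\le n$. Join their ports by a uniformly random perfect matching, and call the result $G_0$.
4) Let $q$ be the distribution of $Y$ on $G_0$ for a uniform payer. Call a table *good* if its marked leaf $u$ has $D(W_u\|q)\le L+4K_2\log w$, with $K_2$ as in Lemma 6.2.
5) Join the root of each other table, and each left-over cryptographer, to the root of a good table, using each good root at most once.

Loops do not affect the announcements and may be deleted.

**Lemma 6.2:** There are $L_0,K_1,K_2$, depending only on $d$, such that if $n$ is sufficiently large in terms of $d$ and $L_0\le L\le\log n-K_1\log\log n$, then every marked leaf $u$ satisfies

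$$\mathbb E_{G_0}\big(D(W_u\|q)-L\big)_+\le K_2\log w.$$

*Proof Sketch:* Choose a long random route from $u$. Replace its coins by a random walk that stays in a strip of width $w$ and begins and ends at the top. The strip is wide enough for many such routes to exist naturally, so the change is almost undetectable if we leave the first few edges alone. Flipping the route moves the payer to its far end, by (2). The flipped distribution has second moment about $e^L$ relative to a run with a uniform payer. Hence $W_u/q$ is rarely much larger than $e^L$. The appendix gives the full proof.

*Proof of Theorem 6.1:* Assume first the hypotheses of Lemma 6.2. By averaging and Markov's inequality, some matching makes at least $3M/4$ tables good. There are fewer than $2m$ left-over cryptographers, and $M\ge4m$ for large $n$, so step 5 is possible. All degrees remain at most $d$.

Step 5 pads the observation with zeros and adds independent noise. It therefore does not increase $D(W_u\|q)$ for $u$ in $G_0$, where $q$ is still the uniform mixture over the payers in $G_0$. Every vertex is now within distance $2r+1\le K\log w$ of the marked leaf of a good table. Lemma 6.1 and (1) give $C(W)\le L+K\log w$, and $w\le L+2$ by (F4) in the appendix.

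If $n$ is bounded, or $L>\log n-K_1\log\log n$, then the trivial bound $\log n$ suffices. Finally, $L$ decreases continuously from $\infty$ to 0 on $(p_d,1/2)$. So if $L<L_0$, we use the graph for the $p'<p$ at which $L=L_0$, and apply Lemma 3.1(a). □

## 7. Conclusion

With biased coins and a bounded number of them per member, the least leakage to a passive outsider is $\min\{\log n,L\}$ up to a logarithmic error. Chaum's protocol achieves this, so the designer's effort is best spent on the key graph.

We have not computed the constants in the error term, so $L$ should not be read as a numerical prediction for small groups. We do not know whether that term can be made bounded for $p>p_d$. As further work, it would be useful to find explicit graphs attaining the bound, and to allow attackers who control some of the cryptographers.

## References

[1] E. Abbe, L. Massoulié, A. Montanari, A. Sly and N. Srivastava. Group synchronization on grids. *Mathematical Statistics and Learning*, 1, 2018.

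[2] A. Acín, J. I. Cirac and M. Lewenstein. Entanglement percolation in quantum networks. *Nature Physics*, 3, 2007.

[3] A. Apte et al. Cycle codes and decoded quantum interferometry. arXiv:2609.40036, 2026.

[4] E. Arias-Castro, E. J. Candès, H. Helgason and O. Zeitouni. Searching for a trail of evidence in a maze. *Annals of Statistics*, 36, 2008.

[5] Z. Bar-Yossef, T. S. Jayram, R. Kumar and D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Computer and System Sciences*, 68, 2004.

[6] J. van den Berg. A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. *Comm. Mathematical Physics*, 152, 1993.

[7] M. Bhargava and C. Palamidessi. Probabilistic anonymity. In *CONCUR*, 2005.

[8] C. Braun, K. Chatzikokolakis and C. Palamidessi. Compositional methods for information-hiding. In *FoSSaCS*, 2008.

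[9] É. Brunet and B. Derrida. Shift in the velocity of a front due to a cutoff. *Physical Review E*, 56, 1997.

[10] K. Chatzikokolakis, T. Chothia and A. Guha. Calculating probabilistic anonymity from sampled data. Manuscript.

[11] K. Chatzikokolakis, C. Palamidessi and P. Panangaden. Anonymity protocols as noisy channels. *Information and Computation*, 206, 2008.

[12] D. Chaum. The dining cryptographers problem: Unconditional sender and recipient untraceability. *J. Cryptology*, 1, 1988.

[13] D. Collins and S. Popescu. Classical analog of entanglement. *Physical Review A*, 65, 2002.

[14] L. Decreusefond and G. Zémor. On the error-correcting capabilities of cycle codes of graphs. *Combinatorics, Probability and Computing*, 6, 1997.

[15] J. Ding, Y. Wu, J. Xu and D. Yang. The planted matching problem: Sharp threshold and infinite-order phase transition. arXiv:2103.09383, 2021.

[16] N. Gantert, Y. Hu and Z. Shi. Asymptotics for the survival probability in a killed branching random walk. *Ann. Inst. H. Poincaré Probab. Statist.*, 47, 2011.

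[17] A. Leverrier and R. García-Patrón. Percolation of secret correlations in a network. arXiv:1107.1664, 2011.

[18] J.-P. Tillich and G. Zémor. Optimal cycle codes constructed from Ramanujan graphs. *SIAM J. Discrete Mathematics*, 10, 1997.

## Appendix

### 1. Counting paths and walks

Under $\nu$, a given sequence of $k$ signs with sum $S$ has probability

$$(B/2)^k e^{-\ell S/2}.\tag{4}$$

At most $(d/b)b^k$ paths of length $k$ start at a given vertex. So the expected number of them whose sign sequence lies in a set $\mathcal S$ is at most

$$\frac db\,(bB)^k\,\mathbb E\big[e^{-\ell S_k/2};\ \mathcal S\big],\tag{5}$$

where $S_k$ is a simple symmetric random walk started at 0.

For an integer $w\ge3$, the *strip* is $\{1,\dots,w-1\}$. Its adjacency matrix $\mathbf A$ has norm $\mu=2\cos(\pi/w)\ge1$, with unit eigenvector $\sqrt{2/w}\,\sin(\pi x/w)$. We use four facts.

**(F1)** At most $\mu^k$ walks of length $k$ in the strip join two given heights. This is the norm bound.

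**(F2)** At least $\mu^k/w^3$ walks of length $k$ in the strip lead from $w-1$ to $w-1$ if $k$ is even, or to $w-2$ if $k$ is odd. Indeed, for even $k$ the spectral expansion gives $\mathbf A^k(1,1)\ge(2/w)\sin^2(\pi/w)\mu^k\ge8\mu^k/w^3$. For odd $k$ we have $\mathbf A^k(1,2)=\mathbf A^{k+1}(1,1)$. Now reflect the strip.

**(F3)** For integers $j\ge2$, $\cos(\pi/j)/\cos(\pi/(j+1))\le1-j^{-3}$. Indeed, the two cosines differ by at least $\frac{\pi}{j(j+1)}\sin\frac{\pi}{j+1}\ge j^{-3}$.

**(F4)** If $d\ge3$, $p\ge p_d$ and $L$ is large enough in terms of $d$, then $1/B\ge1.75$ and $2\le\ell\le2\operatorname{arcosh}b$. Indeed, $\cosh(\ell/2)=1/B=b\cos\alpha$ gives the upper bound on $\ell$. Then $\alpha=\pi\ell/(2L)\le1/2$, which gives the rest.

### 2. Proof of Lemma 5.1

Let $P(y)$ be the distribution of $Y$. The probability of $(X,\eta,X',\eta',Y)=(u,\eta,v,\eta',y)$ is

$$\frac{\nu(\eta)\nu(\eta')\,P(y\mid\{u\},\eta)\,P(y\mid\{v\},\eta')}{n^2P(y)}.$$

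Suppose there is no link. Let $V_1$ be the component of $u$ in the graph of edges on which $\eta$ and $\eta'$ differ, so that $v\notin V_1$. Exchange $\eta$ and $\eta'$ on the edges meeting $V_1$, obtaining $\xi$ and $\xi'$ respectively.

The two configurations agree on edges leaving $V_1$. So in $\xi$ the members of $V_1$ see their coins from $\eta'$ and all others see their coins from $\eta$. In $\xi'$ it is the other way round. By (3),

$$P(y\mid\{u\},\eta)\,P(y\mid\{v\},\eta')=P(y\mid\emptyset,\xi)\,P(y\mid\{u,v\},\xi').$$

For fixed $u,v$, the exchange is an involution that preserves $\nu(\eta)\nu(\eta')$. Summing,

$$\Pr(\text{no link},\,Y=y)\le P_0(y)P_2(y)/P(y).$$

Here $P_0$ is the transcript distribution with no payer, and $P_2=n^{-2}\sum_{u\ne v}P(\cdot\mid\{u,v\})$ has total mass at most 1.

The left-hand side is also at most $P(y)$, so it is at most $\sqrt{P_0(y)P_2(y)}$. By Cauchy–Schwarz, transcripts with verdict "paid" contribute at most $\sqrt\varepsilon$ in total. The others contribute at most $\varepsilon\le\sqrt\varepsilon$. □

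### 3. Proof of Theorem 5.1

Choose a link $\gamma$ uniformly among all links. We have $S_\eta(\gamma)=-S_{\eta'}(\gamma)$, so exchangeability gives $\mathbb E\,S_\eta(\gamma)=0$.

Let $\Xi=\sum_{\gamma_0}e^{\ell S_\eta(\gamma_0)}\ge1$, summed over all paths from $X$. Given $(X,\eta)$, the numbers $e^{\ell S_\eta(\gamma_0)}/\Xi$ form a probability distribution on these paths. Since $X'$ is independent of $(X,\eta)$ given $Y$, and is the endpoint of $\gamma$,

$$H(X\mid Y)=H(X'\mid Y)\le H(\gamma\mid X,\eta)\le\mathbb E\big[\log\Xi-\ell S_\eta(\gamma)\big]=\mathbb E\log\Xi.$$

Put $c=d/b$. For $j\ge1$, let $E_j$ be the event that some path from $X$ has sum $j$. Apply (5) to the paths that reach $j$ for the first time at their last step. Since $bB\le1$, this gives $\Pr(E_j)\le c\,\theta^j$.

Before hitting $j$, a simple random walk visits a height $h<j$ at most $2(j-h)$ times on average. So (5) also gives

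$$\mathbb E[\Xi;\ E_j^c]\le c\sum_{h<j}2(j-h)\,\theta^{-h}=\frac{2c\,\theta^{1-j}}{(1-\theta)^2}.$$

Given $x\ge1$, take the least $j\ge1$ with $\theta^j<x^{-1/2}$, so that $\theta^{1-j}\le x^{1/2}$. By Markov's inequality,

$$\Pr(\Xi>x)\le c_1x^{-1/2},\qquad c_1=c\Big(1+\frac2{(1-\theta)^2}\Big).$$

Integrating gives $\mathbb E\log\Xi\le2+2\log c_1$.

If $d\ge3$, then $c\le3/2$, and $\cosh(\ell/2)\ge2$ gives $\theta\le2-\sqrt3$. Hence $c_1<7.1$ and the bound is below 6. □

### 4. Proof of Theorem 5.2

By Lemma 3.1(b) we may assume $p\ge p_d$. By enlarging $K$ we may assume that $\Lambda$ is large, so that (F4) applies. Put

$$w=\lfloor2\Lambda/\ell\rfloor-1,\qquad t=\lceil8\ell^{-1}\log w\rceil.$$

Then $1\le t<w$ and $\alpha\le\pi/(w+1)$. By (F3), $bB\cos(\pi/w)\le1-w^{-3}$.

Given a starting height $a$ in the strip, the *heights* of a path are $a$ plus the partial sums of its signs. Call the path *confined* if all its heights before the last lie in the strip. By (F1), at most $\mu^k$ sign sequences of length $k$ are confined and end at a given $h\in\{0,\dots,w\}$. Summing (5) over $k$, the expected number of confined paths from a given vertex that go from height $a$ to height $h$ is at most

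$$2w^3e^{\ell(a-h)/2}.\tag{6}$$

Let $\mathcal A$ be the set of triples $(u,\eta',v)$ such that, in $\eta'$ and with starting height $t$, some confined path from $u$ ends at height $w$ or ends at the vertex $v$.

*The probability of $\mathcal A$ under the joint distribution.* Follow a link from $X$, with starting height $t$ in $\eta'$, until it leaves the strip or ends. Unless it reaches height 0, we have $(X,\eta',X')\in\mathcal A$.

If it does reach 0, the same initial segment is confined in $\eta$ and goes from height $w-t$ to height $w$. By (6), such a path exists with probability at most $2w^3e^{-\ell t/2}\le2/w$. With Lemma 5.1,

$$P_{\mathcal A}:=\Pr\big((X,\eta',X')\in\mathcal A\big)\ge1-2\sqrt\varepsilon-2/w.$$

*The probability of $\mathcal A$ under independence.* Now let $u$ be uniform and independent of $(\eta',X')$. Then $u$, $\eta'$ and $X'$ are mutually independent, and (6) bounds the probability of $\mathcal A$ by

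$$Q_{\mathcal A}\le2w^3e^{\ell(t-w)/2}+\frac{w+1}{n}\,2w^3e^{\ell t/2}\le Kw^8e^{-\Lambda}.$$

Here we used $e^{\ell t/2}\le Kw^4$, $\ell w/2\ge\Lambda-\ell$ and $n\ge e^\Lambda$.

By data processing,

$$I(X;Y)\ge I\big(X;(\eta',X')\big)\ge P_{\mathcal A}\log(1/Q_{\mathcal A})-\log2.$$

The theorem follows because $w\le\Lambda\le Kw$. □

### 5. Proof of Lemma 6.2

We take $L_0$ large enough for (F4), and choose $K_1$ last. No constant $K$ below depends on $K_1$. With $w,r,R,m,M$ as in Section 6, put

$$\rho=\frac{2}{B\mu},\qquad\Omega=e^{\ell w/2},\qquad\zeta=1-\frac1{2w^3},\qquad N=\lceil2w^3\log n\rceil,$$

$$U=4R^2w^3,\qquad\delta=\frac{2N(N+1)}M,\qquad z=w\,\Omega\,U\delta.$$

Then $\Omega\le e^{L+\ell}$, $\zeta^N\le1/n$ and $\rho\ge1/B\ge1.75$. Since $\alpha\ge\pi/(w-1)$, (F3) gives $\rho/b=\cos\alpha/\cos(\pi/w)\le1-w^{-3}$. As $R\ge2w^3$,

$$\frac{\rho/b}{1-1/R}\le\zeta.\tag{7}$$

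Also $R,m,U\le w^K$ and $w\le L+2$. Therefore $z\le(\log n)^Ke^L/n\le(\log n)^{K-K_1}$. In particular we may assume $\delta\le z\le1/2$, and hence $8N\le MR$.

**Step 1: routes.** A *leg* starts at an entry port of a table. It chooses a different port of that table as its exit, follows the tree from the entry leaf to the exit leaf, and crosses the matching edge there. The port it reaches is the next entry port.

An exit that gives a leg of $\lambda$ edges is chosen with probability $b^{-\lambda}/(1-1/R)$. These probabilities sum to 1, because for each $0\le h\le r$ there are $(b-1)b^h$ exits with $\lambda=2h+1$.

A *route* $\gamma$ consists of $N$ legs, starting from the marked port of $u$. It passes through tables $T_0,\dots,T_N$ and is *simple* if these are distinct. A simple route is a path in $G_0$.

We will draw two routes $\gamma,\gamma'$, independently given $G_0$. We reveal the matching only as it is needed, first along $\gamma$ and then along $\gamma'$, and abandon a route as soon as it ceases to be simple. Call a leg *fresh* if its exit port has not yet been matched. At most $4N$ ports are ever used. So, given the past and its exit, a fresh leg lands in any specified table with probability at most

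$$R/(MR-4N)\le2/M.\tag{8}$$

In particular, $\gamma$ is simple with probability at least $1-\delta$.

**Step 2: planting.** Fix an integer $0\le k\le\log n$, so that $k<N$. For a simple route $\gamma$, call all its edges after the first $k$ *planted*.

Define a distribution $\nu_\gamma$ on coins as follows. The signs of the planted edges are the steps of a uniformly random walk of the kind counted in (F2). All other coins are independent of these and distributed as under $\nu$. Let $\bar\nu_\gamma$ be the distribution of $\eta+\gamma$ when $\eta\sim\nu_\gamma$, where all edges of $\gamma$ are flipped.

Write $\langle\nu_1,\nu_2\rangle=\sum_\eta\nu_1(\eta)\nu_2(\eta)/\nu(\eta)$. Let $\gamma,\gamma'$ be simple. Let $F$ be a set of planted edges of $\gamma'$ that includes all of them lying on $\gamma$, and suppose $F$ consists of at most $J$ intervals of $\gamma'$.

The densities of $\nu_\gamma$ and $\bar\nu_\gamma$ with respect to $\nu$ do not depend on the planted edges of $\gamma'$ outside $F$, so these can be summed out. The first $k$ edges of $\gamma'$ contribute a factor of at most $e^{\ell k}$ to the density of $\bar\nu_{\gamma'}$. Thus

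$$\langle\nu_\gamma,\nu_{\gamma'}\rangle\le\max_a\frac{\nu_{\gamma'}(a)}{\nu(a)},\qquad\langle\bar\nu_\gamma,\bar\nu_{\gamma'}\rangle\le e^{\ell k}\max_a\frac{\nu_{\gamma'}(a)}{\nu(-a)},$$

where $a$ ranges over sign patterns on $F$ and the probabilities are marginals.

To complete $a$ to an admissible walk, choose the starting heights of the intervals, in at most $w^J$ ways, and then fill the gaps. By (F1) and (F2), $\nu_{\gamma'}(a)\le w^{J+3}\mu^{-|F|}$. Let $S(a)$ be the sum of the signs in $a$. By (4),

$$\langle\nu_\gamma,\nu_{\gamma'}\rangle\le w^{J+3}\rho^{|F|}\max_ae^{\ell S(a)/2},\qquad\langle\bar\nu_\gamma,\bar\nu_{\gamma'}\rangle\le e^{\ell k}w^{J+3}\rho^{|F|}\max_ae^{-\ell S(a)/2},\tag{9}$$

where now $a$ ranges over patterns that are possible under $\nu_{\gamma'}$.

The sum on each interval has absolute value at most $w$. It is at most 0 on an interval that begins with the first planted edge, and at least $-1$ on an interval that ends with the last.

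**Step 3: overlaps.** Let $\gamma'$ pass through $T'_0,\dots,T'_N$. Call a leg of $\gamma'$ *exposed* if it starts in a table of $\gamma$. Only exposed legs can share edges with $\gamma$. A leg that is not fresh is *old*. While $\gamma'$ is simple, an old leg is exposed and leaves by a port matched by $\gamma$.

The times at which $\gamma'$ is in tables of $\gamma$ split into *visits*. A visit begins at time 0, or when a fresh leg lands in a table of $\gamma$. It consists of $i\ge0$ old legs followed by one fresh leg, unless time $N$ is reached first.

Let $J$ be the number of visits and $s$ the total length of the exposed legs. Take $F$ to be the planted edges in the exposed legs, which gives at most one interval per visit. The first visit is an initial segment of $\gamma'$. So (9) yields

$$\langle\nu_\gamma,\nu_{\gamma'}\rangle\le\begin{cases}1+w^4\rho^{s-k},&J=1,\\ w^{J+3}\,\Omega^{J-1}\rho^s,&J\ge2.\end{cases}\tag{10}$$

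In the first case we used that the inner product is 1 when $F$ is empty. If $T'_N=T_N$, the last visit is a final segment of $\gamma'$, possibly empty, and so

$$\langle\bar\nu_\gamma,\bar\nu_{\gamma'}\rangle\le e^{\ell(k+1)}w^{J+3}\,\Omega^{J-1}\rho^s.\tag{11}$$

**Step 4: the expected weight of an overlap.** Condition on a simple $\gamma$, and let $\mathcal E_J$ be the event that $\gamma'$ is simple and makes $J$ visits. We claim that

$$\mathbb E[\rho^s;\ \mathcal E_J]\le U^J\delta^{J-1},\tag{12}$$

$$\mathbb E[\rho^s;\ \mathcal E_J,\ T'_N=T_N]\le\begin{cases}\zeta^N,&J=1,\\ (2/M)\,U^J\delta^{J-2},&J\ge2.\end{cases}\tag{13}$$

Fix the starting time of each visit and its number $i$ of old legs, and take conditional expectations one leg at a time.

- A specified old exit, giving a leg of length $\lambda\ge1$, contributes $\rho^\lambda b^{-\lambda}/(1-1/R)\le\zeta$, by (7).
- The first old leg of a visit has at most two choices of exit, and only one in the first visit. Each later old leg has at most one.
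- A fresh exposed leg has weight $\rho^\lambda\le b^{2r+1}\le R^2$.
- Starting a visit at a specified positive time has conditional probability at most $2(N+1)/M$, by (8).

Summing over $i$ gives a factor of at most $2R^2/(1-\zeta)=U$ for each visit. Summing over starting times gives a factor of at most $\delta$ for each visit after the first. This proves (12).

Now suppose $T'_N=T_N$. If $J=1$, all $N$ legs are old, which gives $\zeta^N$. If $J\ge2$ and the last visit has $i$ old legs, then by simplicity these follow $\gamma$ forwards into $T_N$. That visit must therefore begin at time $N-i$ in the table $T_{N-i}$. By (8), its factor $\delta$ improves to $2/M$. This proves (13).

**Step 5: second moments.** Let $n'=Mm$. Given $G_0$, define

$$f(\eta)=\mathbb E_\gamma\Big[\frac{\nu_\gamma(\eta)}{\nu(\eta)};\ \gamma\text{ simple}\Big],\qquad g(\eta,v)=n'\,\mathbb E_\gamma\Big[\frac{\bar\nu_\gamma(\eta)}{\nu(\eta)};\ \gamma\text{ simple and ends at }v\Big].$$

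From now on, expectations are over $G_0$, $\eta\sim\nu$, and an independent uniform vertex $v$ of $G_0$.

We have $\mathbb Ef\ge1-\delta$. By (10) and (12),

$$\mathbb Ef^2\le1+w^4U\Big(\rho^{-k}+\sum_{J\ge2}z^{J-1}\Big).$$

Therefore

$$\mathbb E(f-1)^2\le w^4U(\rho^{-k}+4z).\tag{14}$$

Next, $\mathbb Eg^2$ is $n'$ times the expectation of $\langle\bar\nu_\gamma,\bar\nu_{\gamma'}\rangle$ on the event that both routes are simple and have the same endpoint. By (11) and (13),

$$\mathbb Eg^2\le e^{\ell(k+1)}\Big(n'w^4\zeta^N+2m\,w^5\,\Omega\,U^2\sum_{J\ge2}z^{J-2}\Big)\le w^Ke^{L+\ell k}.\tag{15}$$

**Step 6: the likelihood ratio.** Let $Z=\log\big(W_u(Y)/q(Y)\big)$, where $Y=\partial\eta+u$. Given $G_0$, the mean of $Z$ is $D(W_u\|q)$, and always $Z\le\log n$.

For real $x$, let $\mathcal B=\{y:W_u(y)>e^xq(y)\}$, so that $q(\mathcal B)\le e^{-x}$. By (2), and then by Cauchy–Schwarz and the fact that $\partial\eta+v$ has distribution $q$ given $G_0$,

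$$\mathbb E[f;\ \partial\eta+u\in\mathcal B]=\mathbb E[g;\ \partial\eta+v\in\mathcal B]\le\sqrt{e^{-x}\,\mathbb Eg^2}.$$

Hence $\Pr(Z>x)\le\mathbb E|f-1|+\sqrt{e^{-x}\,\mathbb Eg^2}$. Take $x=L+(\ell+1)k$. By (14) and (15), for every integer $0\le k\le\log n$,

$$\Pr\big(Z>L+(\ell+1)k\big)\le w^K\big((4/5)^k+\sqrt z\big).$$

Finally, choose $K_1$ so large that $w^K\sqrt z\,(1+\log n)\le1$. Since $Z\le\log n$,

$$\mathbb E(Z-L)_+\le(\ell+1)\Big(1+\sum_{k\ge0}\min\{1,\ w^K(4/5)^k\}\Big)\le K_2\log w.$$

By Jensen's inequality, the same bound holds for $\mathbb E_{G_0}\big(D(W_u\|q)-L\big)_+$. □
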